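# The price of reducing bias when estimating the index of increase

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index of increase of a function with $\gamma$-Hölder derivative, $0<\gamma\le1$, can be estimated from $n$ equispaced noisy values at the rate $r_n=n^{-\gamma/(2\gamma+3)}$ by grouping the data so that deterministic and random errors balance. We show how far this balance can be improved by finding the least worst-case variance compatible with worst-case bias $B$. The worst case is over a known Hölder ball, with total variation bounded away from zero, and over centred errors with bounded variances. If the errors are only uncorrelated, no estimator has bias below $cr_n$. For $Cr_n\le B\le c$, the least variance is then of order $B^{-3/\gamma}/n$, and grouping attains it. If the errors are independent, the bias can be lowered to the noise-free order $n^{-\gamma}$ and no further. For $Cn^{-\gamma}\le B\le c$, the least variance is then
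$$n^{-1}B^{-2/\gamma}\exp\big\{(r_n/B)^{(2\gamma+3)/(\gamma+3)}\big\},$$
up to constant factors in front and in the exponent. This lower bound holds already for normal errors, while the upper bound needs neither the error laws nor moments beyond the second.

*Key words and phrases:* index of increase, total variation, bias–variance trade-off, non-smooth functional, measurement errors.

*2020 MSC:* Primary: 62G05, 62G08; Secondary: 62C20.

## 1. Introduction

Curves that describe growth, risk or preferences are often not monotonic, and one may then ask what share of their movement is upward. The index of increase of Davydov and Zitikis (2017) is that share. Measurement errors make it hard to estimate, since they add spurious movement in both directions.

Chen, Davydov, Gribkova and Zitikis (2018) proposed averaging the $n$ observations within about $n^\alpha$ groups before computing the index. When the derivative is $\gamma$-Hölder, they bound the error by a deterministic term $n^{-\alpha\gamma}$ and a random term $n^{-(1-3\alpha)/2}$. Balancing the two gives $n^{-\gamma/(2\gamma+3)}$, whereas their rate without errors is $n^{-\gamma}$. Is this trade-off a feature of grouping, or of the problem? And what does it cost to bring the systematic error from the first rate down to the second? We answer both questions for equispaced data and known smoothness.

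Two lines of work are closest. The first concerns variance under a bias constraint. Low (1995) found the trade-off for linear functionals in Gaussian models, and Derumigny and Schmidt-Hieber (2023) developed general lower bounds. For singular or non-differentiable problems, Doss and Sethuraman (1989), Liu and Brown (1993) and Hirano and Porter (2012) give conditions under which vanishing bias forces diverging variance. For the index, we find the speed of this divergence.

The second line concerns the $L_1$-norm of a signal of smoothness $s$ in Gaussian white noise. Lepski, Nemirovski and Spokoiny (1999) obtained the upper bound $(n\log n)^{-s/(2s+1)}$ over Hölder balls, with a logarithmic gap to their lower bound. Building on Cai and Low (2011), Han, Jiao and Mukherjee (2020) proved this rate sharp over larger Besov balls and left the Hölder case open. From these papers we borrow moment matching, Fourier approximation of the absolute value, and the use of a pilot estimate to locate its kink. Their estimators use one bandwidth and rely on normality. Ours combines many bandwidths and needs only independence and finite variances.

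Section 2 sets up the problem. Section 3 shows that grouping is optimal for uncorrelated errors. Section 4 contains the main result, on independent errors, and Section 5 concludes.

## 2. The index of increase and its grouped estimator

For $h\in C^1[0,1]$, put $V(h)=\int_0^1|h'|\,d\lambda$ and $\Delta(h)=h(1)-h(0)$, where $\lambda$ is the Lebesgue measure. The index of increase is
$$\mathrm I(h)=\frac{\int_0^1(h')_+\,d\lambda}{\int_0^1|h'|\,d\lambda}=\frac12+\frac{\Delta(h)}{2V(h)}.$$
Fix $\gamma\in(0,1]$, $L>0$, $\sigma>0$ and $v\in(0,L/16]$. Let $\mathcal H$ consist of all $h$ such that
$$|h'|\le L,\qquad |h'(s)-h'(t)|\le L|s-t|^\gamma,\qquad V(h)\ge v.$$
We observe
$$Y_i=h(t_i)+\varepsilon_i,\qquad t_i=\frac{i-1}{n-1},\qquad i=1,\dots,n.$$
The errors are centred and have variances at most $\sigma^2$. We write $\mathcal E_{\rm unc}$ for the class of all such joint laws with uncorrelated coordinates, $\mathcal E_{\rm ind}$ for those with independent coordinates, and $\mathcal E_{\rm nor}$ for the single law $\mathcal N(0,\sigma^2\mathrm{Id})$.

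An estimator $T$ is any real-valued Borel function of the data, and it may leave $[0,1]$. Our object of study is
$$W_n(B,\mathcal E)=\inf\Big\{\sup_{\mathcal H,\mathcal E}\mathbf{Var}\,T:\ \sup_{\mathcal H,\mathcal E}|\mathbf ET-\mathrm I(h)|\le B\Big\}.$$
Throughout, $r_n=n^{-\gamma/(2\gamma+3)}$ and $\|X\|_2=(\mathbf E|X|^2)^{1/2}$. Positive constants $c,C$ depend only on $\gamma,L,v,\sigma$ and may change between occurrences. We always assume that $n$ exceeds such a constant.

### 2.1. Bias and variance under grouping

Form $M$ consecutive groups of $N=\lfloor n/M\rfloor$ observations, with means $\bar Y_1,\dots,\bar Y_M$. Up to the rounding of $N$, the estimator of Chen et al. (2018) is
$$\widetilde{\mathrm I}=\frac12+\frac{\widetilde\Delta}{2\widetilde V},\qquad \widetilde\Delta=\bar Y_M-\bar Y_1,\qquad \widetilde V=\sum_{j=2}^M|\bar Y_j-\bar Y_{j-1}|,$$
where $0/0=0$. The first half of the next proposition is essentially their Theorem 4.1.

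**Proposition 2.1.** *Let $h\in\mathcal H$ and $C\le M\le n^{1/(2\gamma+3)}$. Under $\mathcal E_{\rm unc}$,*
$$\|\widetilde V-V(h)\|_2+\|\widetilde{\mathrm I}-\mathrm I(h)\|_2\le CM^{-\gamma},\qquad \mathbf{Var}\,\widetilde{\mathrm I}\le CM^3/n.$$
*Under $\mathcal E_{\rm ind}$, both $\widetilde V$ and $\widetilde{\mathrm I}$ have variance at most $CM^2/n$.*

*Proof.* Let $V_M,\Delta_M$ be the values of $\widetilde V,\widetilde\Delta$ without errors, and put $s=N/(n-1)$. The $j$th noise-free increment equals $sh'(t)+O(s^{1+\gamma})$ for any $t$ in the span of group $j$. The groups cover $[0,1]$ up to length $O(1/M)$. Hence
$$|V_M-V(h)|+|\Delta_M-\Delta(h)|\le CM^{-\gamma}.$$
Each group mean has variance at most $\sigma^2/N$, so
$$\|\widetilde V-V_M\|_2+\|\widetilde\Delta-\Delta_M\|_2\le C(M^3/n)^{1/2}\le CM^{-\gamma}.$$
Under independence the summands of $\widetilde V$ are 1-dependent, which gives $\mathbf{Var}\,\widetilde V+\mathbf{Var}\,\widetilde\Delta\le CM/N$.

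Since $|\widetilde\Delta|\le\widetilde V$, for all real $x$ and $y>0$ we have
$$|\widetilde\Delta/\widetilde V-x/y|\le(|\widetilde\Delta-x|+|\widetilde V-y|)/y.$$
For the error bound, take $(x,y)=(\Delta(h),V(h))$. For the variance bounds, take $(x,y)=(\mathbf E\widetilde\Delta,\mathbf E\widetilde V)$, noting that $\mathbf E\widetilde V\ge V_M\ge v/2$ by Jensen's inequality. ∎

### 2.2. A family of difficult functions

All our lower bounds use one family. Let $h_0(t)=\frac L4(t-\frac12)_+^2$, so that $V(h_0)=\Delta(h_0)=L/16$. Take a non-zero smooth $\psi$ supported in $(0,1)$, and define
$$\phi_j(t)=M^{-1-\gamma}\psi(2Mt-j+1),\qquad h_\theta=h_0+\sum_{j=1}^M\theta_j\phi_j,\qquad\theta\in[-1,1]^M.$$
The $\phi_j$ have disjoint supports in $[0,1/2]$. The first two derivatives of the sum are $O(M^{-\gamma})$ and $O(M^{1-\gamma})$, so $h_\theta\in\mathcal H$ for all $M\ge1$ once $\psi$ is multiplied by a small constant.

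Bold letters denote vectors of values at $t_1,\dots,t_n$. The vectors $\boldsymbol\phi_j$ are orthogonal. After shrinking $\psi$ again,
$$|\boldsymbol\phi_j|^2\le\sigma^2\Lambda_M/100\quad\text{for }M\le n,\qquad\text{where }\Lambda_M:=nM^{-3-2\gamma}.\tag{2.1}$$
With $\delta_0=16L^{-1}\int|\psi'|\,d\lambda$, which we may take to be at most $1$, we have
$$\mathrm I(h_\theta)=\frac12+\frac1{2(1+\delta\sum_j|\theta_j|)},\qquad\delta=\delta_0M^{-1-\gamma}.$$
In particular,
$$\mathrm I(h_0)-\mathrm I(h_\theta)\ge\delta_0M^{-\gamma}/4\qquad\text{for }\theta\in\{-1,1\}^M.\tag{2.2}$$

We use two known facts, in which $c_0$ and $C_0$ are absolute constants.

* For every even $k\ge2$, there are centred probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which $\int|t|\,d(\nu_1-\nu_0)\ge c_0/k$. This is Lemma 1 of Cai and Low (2011) combined with Bernstein's theorem on the approximation of $|t|$. By Carathéodory's theorem, both measures may be taken finitely supported.
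* A function on $[-1,1]$ with Lipschitz constant $\ell$ is uniformly within $C_0\ell/k$ of a polynomial of degree at most $k$ (Jackson's theorem).

We shrink $\psi$ a last time so that $\delta_0\le c_0/(32C_0)$.

**Lemma 2.1.** *There is $c_1>0$ such that, for all $M\ge1$ and even $k\ge2$,*
$$\int\mathrm I(h_\theta)\,d\nu_0^{\otimes M}-\int\mathrm I(h_\theta)\,d\nu_1^{\otimes M}\ge c_1M^{-\gamma}/k.$$

*Proof.* As a function of a single coordinate $t=\theta_j$, the quantity $2\mathrm I(h_\theta)-1$ equals
$$\frac1{w+\delta|t|}=\frac1w-\frac{\delta|t|}{w^2}+R(t),$$
where $w\in[1,2]$ and $R$ has Lipschitz constant at most $2\delta^2$. Changing the law of this coordinate from $\nu_0$ to $\nu_1$ therefore lowers the mean by at least
$$\frac{c_0\delta}{4k}-\frac{4C_0\delta^2}k\ge\frac{c_0\delta}{8k}.$$
Now change the $M$ coordinates one at a time. ∎

## 3. Uncorrelated errors

The argument of Chen et al. (2018) uses the errors only through the variances of the group means. At that level of generality, its conclusion cannot be improved.

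**Theorem 3.1.** *No estimator has bias at most $cr_n$ throughout $\mathcal H$ and $\mathcal E_{\rm unc}$. For $Cr_n\le B\le c$,*
$$c\,\frac{B^{-3/\gamma}}n\le W_n(B,\mathcal E_{\rm unc})\le C\,\frac{B^{-3/\gamma}}n,$$
*and the grouped estimator attains the upper bound.*

Thus, for each $0<\alpha\le1/(2\gamma+3)$, worst-case bias $O(n^{-\alpha\gamma})$ forces a worst-case standard deviation of order at least $n^{-(1-3\alpha)/2}$. These are precisely the deterministic and random terms recalled in the introduction.

*Proof of Theorem 3.1.* For the first assertion, take $k=2$ and $M=\lceil n^{1/(2\gamma+3)}\rceil$, so that $\Lambda_M\le1$. For $u=0,1$, independently draw $\theta^{(u)}\sim\nu_u^{\otimes M}$ and put $S_u=\sum_j\theta^{(u)}_j\boldsymbol\phi_j$. Both vectors are centred and have the same covariance matrix $\Sigma$. By (2.1), $\Sigma\preceq\sigma^2\mathrm{Id}$. With an independent $Z\sim\mathcal N(0,\sigma^2\mathrm{Id}-\Sigma)$, set
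$$Y=\mathbf h_0+S_0+S_1+Z.$$
Given $\theta^{(u)}$, these are data from $h_{\theta^{(u)}}$ with error vector $S_{1-u}+Z$, whose covariance matrix is $\sigma^2\mathrm{Id}$. If $T$ has worst-case bias at most $B$, then $\mathbf ET(Y)$ is within $B$ of both integrals in Lemma 2.1. Hence $B\ge c_1M^{-\gamma}/4$, which is of order $r_n$.

The upper bound follows from Proposition 2.1 with $M=\lceil(C/B)^{1/\gamma}\rceil$.

For the lower bound, let
$$M=\big\lfloor(\delta_0/(16B))^{1/\gamma}\big\rfloor.\tag{3.1}$$
The gap in (2.2) is then at least $4B$, and $\Lambda_M\ge1$. Put $p=1/(4\Lambda_M)$. Let $S=\sum_j\theta_j\boldsymbol\phi_j$ with independent symmetric signs $\theta_j$, and let $\Sigma$ be its covariance matrix. Consider an error vector that equals

* $S$ with probability $p$;
* zero with probability $1/2$;
* a centred normal vector with covariance $(\sigma^2\mathrm{Id}-p\Sigma)/(1/2-p)$ otherwise.

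It is centred and has covariance matrix $\sigma^2\mathrm{Id}$.

The zero error law belongs to $\mathcal E_{\rm unc}$, so the bias constraint gives $|T(\mathbf h)-\mathrm I(h)|\le B$ for all $h\in\mathcal H$. When the true function is $h_0$, the values of $T$ in the first two cases thus differ by at least $2B$. With $T'$ an independent copy of $T$,
$$\mathbf{Var}\,T=\tfrac12\mathbf E(T-T')^2\ge2pB^2\ge cB^{-3/\gamma}/n.\qquad∎$$

## 4. Independent errors

Under independence the bias can go below $r_n$. The cost is governed by
$$q=(r_n/B)^{(2\gamma+3)/(\gamma+3)}.$$

**Theorem 4.1.** *No estimator has bias at most $cn^{-\gamma}$ throughout $\mathcal H$, even under $\mathcal E_{\rm nor}$. For $Cn^{-\gamma}\le B\le c$,*
$$c\,\frac{B^{-2/\gamma}}n\,e^{cq}\le W_n(B,\mathcal E_{\rm nor})\le W_n(B,\mathcal E_{\rm ind})\le C\,\frac{B^{-2/\gamma}}n\,e^{Cq}.$$
*For $B\ge Cr_n$, the grouped estimator attains the upper bound.*

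The rate of Chen et al. (2018) is therefore the point at which the cost of reducing bias stops being polynomial. For example, let $\gamma=1$, so that $r_n=n^{-1/5}$. For bias $n^{-\beta}$ with $1/5<\beta<1$, the logarithm of the least variance is of order $n^{(5\beta-1)/4}$. For bias $C/n$, it is of order $n$.

It is convenient to put $b=(nB)^{-1/(\gamma+3)}$. For $n^{-\gamma}\le B\le1$ we have $n^{-1/3}\le b\le1$, and direct calculation gives
$$q=\frac{b^\gamma}B=nb^{3+2\gamma},\qquad\frac{B^{-2/\gamma}}n=q^{1+2/\gamma}B^2b.\tag{4.1}$$

**Corollary 4.1.** *Let $r_n^*=r_n(\log n)^{-(\gamma+3)/(2\gamma+3)}$. The minimax root mean squared error over $\mathcal H$ is of order $r_n$ under $\mathcal E_{\rm unc}$, and of order $r_n^*$ under both $\mathcal E_{\rm ind}$ and $\mathcal E_{\rm nor}$. Moreover, for every $K>0$ there is $c_K>0$ such that, under $\mathcal E_{\rm nor}$ and for all large $n$, worst-case variance at most $n^K$ forces worst-case bias at least $c_Kr_n^*$.*

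*Proof.* The uncorrelated case follows from Proposition 2.1 and Theorem 3.1. In Theorem 4.1, choose $B$ so that $q=u\log n$ for a constant $u$. Then $B$ is a constant multiple of $r_n^*$, and $b=(q/n)^{1/(2\gamma+3)}$. For small $u$, the upper bound is eventually at most $B^2$, by (4.1). For large $u$, the lower bound eventually exceeds $n^K$. ∎

The analogue for derivatives of the $L_1$-norm rate in the introduction is $(n\log n)^{-\gamma/(2\gamma+3)}$. The rate $r_n^*$ is smaller by the factor $(\log n)^{3/(2\gamma+3)}$.

### 4.1. Proof of Theorem 4.1: lower bounds

Write $\mathbf 1=(1,\dots,1)$. For $M=n-1$, every $\phi_j$ vanishes at the design points. Then $h_0$ and $h_{\mathbf 1}$ generate the same data, and (2.2) proves the first assertion.

Now let $T$ have bias at most $B$ and variance at most $S^2$ throughout $\mathcal H$, under normal errors. Take $M$ as in (3.1). Along the path $\theta=s\mathbf 1$, $0\le s\le1$, the mean of $T$ changes by at least $2B$. By (2.1) and the Cramér–Rao inequality, its derivative is at most $S(M\Lambda_M)^{1/2}$ in absolute value. Hence
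$$S^2\ge\frac{4B^2}{M\Lambda_M}\ge c\,\frac{B^{-2/\gamma}}n.$$
This suffices when $q\le2K^3$, where $K=\max\{1,4/\sqrt{c_1}\}$.

Suppose that $q>2K^3$. Take $M=\lceil K/b\rceil$, and let $k$ be the least even integer with $k\ge q/K^3$. Then $M\le2K/b\le n$ and $k\le2q/K^3$. By (4.1),
$$\Lambda_M\le k,\qquad c_1M^{-\gamma}/k\ge c_1K^2B/4\ge4B.$$
Put $\nu_s=(1-s)\nu_0+s\nu_1$ and $\Psi(s)=\int\mathbf E_\theta T\,d\nu_s^{\otimes M}$. Lemma 2.1 gives $\Psi(0)-\Psi(1)\ge2B$.

Let $\lambda_j=|\boldsymbol\phi_j|^2/\sigma^2\le k/100$. Under $h_\theta$, the likelihood ratio for replacing $\theta_j$ by $t$ is
$$\ell_j(t)=\exp\big\{(t-\theta_j)\langle\varepsilon,\boldsymbol\phi_j\rangle/\sigma^2-(t-\theta_j)^2\lambda_j/2\big\}.$$
The variables $g_j=\int\ell_j\,d(\nu_1-\nu_0)$ are independent and centred. Since $\mathbf E_\theta\ell_j(t)\ell_j(t')=\exp\{\lambda_j(t-\theta_j)(t'-\theta_j)\}$, moment matching yields
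$$\mathbf E_\theta g_j^2=\sum_{d>k}\frac{\lambda_j^d}{d!}\Big(\int(t-\theta_j)^d\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{d>k}\Big(\frac{4e\lambda_j}d\Big)^d\le8^{-k}.$$
Differentiating the product measure and applying the Cauchy–Schwarz inequality, we obtain
$$|\Psi'(s)|=\Big|\int\mathbf E_\theta\Big[T\sum_jg_j\Big]\,d\nu_s^{\otimes M}\Big|\le S\,(M8^{-k})^{1/2}.$$
Therefore, by (4.1),
$$S^2\ge\frac{4B^28^k}M\ge\frac2K\,q^{-1-2/\gamma}\,8^{q/K^3}\,\frac{B^{-2/\gamma}}n\ge c\,\frac{B^{-2/\gamma}}n\,e^{cq}.\qquad∎$$

### 4.2. Two obstacles to the upper bound and their resolution

We shall estimate $|h'(x)|$ through $e^{\mathrm i\xi h'(x)}$ at frequencies up to order $1/B$.

The first obstacle is that slopes accurate to within $B$ need windows of length $B^{1/\gamma}$. Deconvolving normal noise at that scale would put $q^{(\gamma+3)/\gamma}$ in the exponent instead of $q$. We therefore write the slope as a coarse slope plus dyadic corrections, and multiply the $j$th correction by $z^j$. The variance is then under control on a small circle in the $z$-plane, and the mean on a circle of radius greater than one. A Taylor polynomial in $z$ of degree $O(q)$ carries us to $z=1$.

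The second obstacle is that the error laws are unknown. We therefore use polynomials that are affine in each observation, since their expectations depend only on the means. The next lemma builds such a substitute for the exponential from the classical $U$-statistics for powers of a mean (Hoeffding, 1948). A bar denotes the average of the coordinates of a vector.

**Lemma 4.1.** *For each power of two $N\ge1$, there is a polynomial $P_N$ on $\mathbb C^N$, affine in each variable, with the following properties. Let $X_1,\dots,X_N$ be independent complex random variables with means $x_l$ and $\mathbf E|X_l-x_l|^2\le w$, so that $\mathbf EP_N(X)=P_N(x)$.*

*(i) If all $|x_l|\le\rho$, then $|P_N(x)|\le e^\rho$ and $\mathbf E|P_N(X)|^2\le\exp(2\rho+ew/N)$.*

*(ii) If the $x_l$ are purely imaginary, $|x_l|\le\kappa N$ and $|x_{l+1}-x_l|\le\kappa$, where $\kappa\le1/12$, then*
$$|P_N(x)-e^{\bar x}|\le C\kappa^2N^{-1/2},\qquad\mathbf E|P_N(X)|^2\le Ce^{Cw/N}.$$

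*Proof.* Define
$$G_k(y)=\sum_{S\subseteq\{1,\dots,k\}}\frac{(k-|S|)!}{k!}\prod_{l\in S}y_l.$$
On the diagonal, this is the Taylor polynomial of degree $k$ of the exponential. Hence $|G_k(y)|\le\exp(\max_l|y_l|)$. Its mixed derivatives are
$$\partial_SG_k(y)=\frac{(k-|S|)!}{k!}\,G_{k-|S|}(y_{S^c}).\tag{4.2}$$

Suppose that $|y_l|\le r$ and $|y_l-y_{l'}|\le d$ for all $l,l'$. Consider $t\mapsto G_k(\bar y\mathbf 1+t(y-\bar y\mathbf 1))$ on $[0,1]$. Its derivative at zero vanishes by symmetry, and its second derivative is bounded by $e^rd^2$, by (4.2). Thus
$$|G_k(y)-e^{\bar y}|\le e^r\Big(\frac{r^{k+1}}{(k+1)!}+\frac{d^2}2\Big).\tag{4.3}$$

Next, let $\Gamma_s=\max_{|S|=s}|G_{k-s}(y_{S^c})|$. Let $\zeta$ have independent centred coordinates with $\mathbf E|\zeta_l|^2\le w'$. Products of the $\zeta_l$ over distinct sets are orthogonal. Using (4.2) and $k!/(k-s)!\ge(k/e)^s$, we get
$$\mathbf E|G_k(y+\zeta)|^2\le\sum_{s=0}^k\Gamma_s^2\,\frac{(ew'/k)^s}{s!}.\tag{4.4}$$

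Now let $k$ be the least power of two with $k\ge\log_2(2N)$. It divides $N$. Split the coordinates into consecutive blocks of length $k$, and put
$$P_N(x)=\prod_{\rm blocks}G_k\Big(\frac kN\,x_{\rm block}\Big).$$
Part (i) follows from (4.4) with $w'=k^2w/N^2$ and $\Gamma_s\le e^{k\rho/N}$.

In part (ii), every block has $r=k\kappa$ and $d=k^2\kappa/N$. Moreover,
$$e^r\le(2N)^{1/4},\qquad\frac{r^{k+1}}{(k+1)!}\le(e\kappa)^{k+1}\le(e\kappa)^2N^{-2}.$$
The errors (4.3), summed over all blocks, are therefore at most $C\kappa^2N^{-1/2}$. The first claim follows from the inequality
$$\Big|\prod a_l-\prod a_l'\Big|\le\exp\Big(\sum|a_l-a_l'|\Big)-1\qquad\text{when all }|a_l'|=1.\tag{4.5}$$
The same summed bound shows that $\prod_{\rm blocks}\max\{1,\Gamma_0^2\}\le C$.

For $1\le s\le k/2$, applying (4.3) to $G_{k-s}$ gives
$$\Gamma_s\le1+e^{k\kappa}(2e\kappa)^{k/2}+e^rd^2\le C.$$
For $s>k/2$, we have $\Gamma_s\le e^{k\kappa}\le e^s$. Thus $\Gamma_s\le C^s$ for all $s\ge1$, and (4.4) is at most $\max\{1,\Gamma_0^2\}e^{Cw'/k}$. Multiplying over the $N/k$ blocks proves the second claim. ∎

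### 4.3. Proof of Theorem 4.1: upper bound

The middle inequality of the theorem is immediate, and Proposition 2.1 covers $B\ge Cr_n$. It remains to construct, for
$$n^{-\gamma}\le B\le r_n,$$
an estimator with bias at most $CB$ and variance at most $n^{-1}B^{-2/\gamma}e^{Cq}$. Replacing $B$ by $B/C$, with $C$ large, then completes the proof.

In this range $q\ge1$, so constants and powers of $q$ can be absorbed into $e^{Cq}$. Put $A=b^\gamma=qB$, and note that $1/(nb^3)=AB$.

**Step 1: replicates.** Divide the sample into $m=\lfloor n/36\rfloor$ consecutive blocks of 36 observations. Their centres $x_1,\dots,x_m$ have spacing $\eta=36/(n-1)$. Within each block, average each of the 18 pairs placed symmetrically about the centre. This produces 18 sequences $(Z_i)_{i\le m}$, which we call replicates. All their terms are independent, and
$$|\mathbf EZ_i-h(x_i)|\le C\eta^{1+\gamma},\qquad\mathbf{Var}\,Z_i\le\sigma^2.\tag{4.6}$$
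Steps 2–4 use three replicates $Z,Z',Z''$.

**Step 2: slopes at dyadic scales.** Let $N_0$ be the largest power of two not exceeding $mb/8$. Put $N_j=2^{-j}N_0$ and $b_j=\eta N_j$. Let $J\ge0$ be the first index with $N_J\le nB^{1/\gamma}$. Then $N_J\ge1$, and
$$b_0\asymp b,\qquad b_J\asymp B^{1/\gamma},\qquad2^J\le Cq^{1/\gamma}.$$
Because $\gamma\le1$ and $nBb\ge1$, we also have
$$b_j^\gamma/N_j\le b_J^\gamma/N_J\le CB\quad(0\le j\le J),\qquad 1/N_0\le CB.\tag{4.7}$$

Fix $p\le m/2$. For $p>m/2$ we use the same construction with time reversed, which does not affect $|h'|$. For $0\le j\le J$ and $0\le l<N_j$, define
$$D_{j,l}=(Z_{p+3N_j+l}-Z_{p+2N_j+l})/b_j.$$
These quotients use disjoint observations, because the ranges $[2N_j,4N_j)$ are disjoint. Define $D'_{j,l}$, $D''_{j,l}$ and $d_{j,l}$ in the same way from $Z'$, $Z''$ and $(h(x_i))$.

By (4.6), each random quotient has mean $d_{j,l}+O(B/N_j)$. The Hölder condition gives
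$$|d_{j,l}-h'(x_p)|\le Cb_j^\gamma,\qquad|d_{j,l+1}-d_{j,l}|\le Lb_j^\gamma/N_j.\tag{4.8}$$
For the second bound, observe that $b_j(d_{j,l+1}-d_{j,l})$ is the integral of $h'(\cdot+b_j)-h'$ over an interval of length $\eta$.

Now put
$$U_{0,l}=D_{0,l},\qquad U_{j,l}=D_{j,l}-\tfrac12(D'_{j-1,2l}+D'_{j-1,2l+1})\quad(j\ge1).$$
All the $U_{j,l}$ are independent. By (4.7) and (4.8), their means $u_{j,l}$ satisfy
$$|u_{j,l}|\le C_1BN_j,\qquad|u_{j,l+1}-u_{j,l}|\le C_1B\qquad(j\ge0)\tag{4.9}$$
for a constant $C_1$. Furthermore,
$$|u_{j,l}|\le C2^{-j\gamma}A\quad(j\ge1),\qquad\frac{\mathbf{Var}\,U_{j,l}}{N_j}\le\frac C{nb_j^3}\le C8^jAB\quad(j\ge0).\tag{4.10}$$
Let $\widehat\mu=\sum_j\bar U_j$ and $\mu=\mathbf E\widehat\mu$. The noise-free terms telescope to $\bar d_J$, and $\sum_j1/N_j\le2$. Hence
$$|\mu-h'(x_p)|\le CB,\qquad\|\widehat\mu-\mu\|_2\le Ae^{Cq}.\tag{4.11}$$

**Step 3: extrapolation.** Put $\Xi=1/(12C_1B)$. For $0\le\xi\le\Xi$, consider the random polynomial
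$$\widehat F(z)=\prod_{j=0}^JP_{N_j}(\mathrm i\xi z^jU_j)$$
and its mean $F(z)=\prod_jP_{N_j}(\mathrm i\xi z^ju_j)$. We need three estimates.

First, at $z=1$, bounds (4.9) allow us to apply Lemma 4.1(ii) to every factor with $\kappa=C_1\xi B$. Since $\sum_jN_j^{-1/2}\le C$, inequality (4.5) gives
$$|F(1)-e^{\mathrm i\xi\mu}|\le C\xi^2B^2.$$

Second, let $|z|=2^{\gamma/2}$. The factor $j=0$ does not depend on $z$ and is bounded by part (ii). Applying part (i) and (4.10) to the other factors, we get
$$|F(z)|\le C\exp\Big(C\xi A\sum_{j\ge1}2^{-j\gamma/2}\Big)\le e^{Cq}.$$

Third, let $|z|=1/4$. Again using part (ii) for $j=0$ and part (i) otherwise, we get
$$\mathbf E|\widehat F(z)|^2\le C\exp\Big(C\xi A+C\xi^2AB\sum_{j\ge0}16^{-j}8^j\Big)\le e^{Cq}.$$

Write $\widehat F(z)=\sum_d\widehat f_dz^d$. Cauchy's formula on the two circles, together with Minkowski's inequality, gives
$$|\mathbf E\widehat f_d|\le2^{-d\gamma/2}e^{Cq},\qquad\|\widehat f_d\|_2\le4^de^{Cq}.$$
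Choose $C_2$ so large that $\sum_{d>C_2q}|\mathbf E\widehat f_d|\le1/q$, and define $\widehat e(\xi)=\sum_{d\le C_2q}\widehat f_d$. Then
$$|\mathbf E\widehat e(\xi)-e^{\mathrm i\xi\mu}|\le C\xi^2B^2+1/q,\qquad\|\widehat e(\xi)\|_2\le e^{Cq}.\tag{4.12}$$

**Step 4: the total variation.** The pilot $\widetilde\mu=\bar D''_0$ is independent of the $U_{j,l}$ and has variance at most $CAB$. By (4.8) and (4.11), we can choose $a=C_3A$, with $C_3\ge1$, so that $|\mathbf E\widetilde\mu-\mu|\le a/4$.

The Fourier representation of the triangular function is
$$\min\{|\mu|,a\}=a-\int_0^\infty\omega(\xi)\cos(\xi\mu)\,d\xi,\qquad\omega(\xi)=\frac{2(1-\cos a\xi)}{\pi\xi^2}.$$
Here $0\le\omega(\xi)\le2/\xi^2$ and $\int_0^\infty\omega(\xi)\,d\xi=a$. Define
$$Q=a-\int_0^\Xi\omega(\xi)\,\mathrm{Re}\,\widehat e(\xi)\,d\xi.$$
By (4.12), we have $\|Q\|_2\le Ae^{Cq}$ and
$$|\mathbf EQ-\min\{|\mu|,a\}|\le2/\Xi+C\Xi B^2+a/q\le CB.$$
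Our estimator of $|h'(x_p)|$ is
$$T_p=\begin{cases}Q,&|\widetilde\mu|\le a/2,\\ \mathrm{sign}(\widetilde\mu)\,\widehat\mu,&|\widetilde\mu|>a/2.\end{cases}$$

Let $\Omega$ be the event that either $|\widetilde\mu|\le a/2$ and $|\mu|>a$, or $|\widetilde\mu|>a/2$ and $\widetilde\mu\mu<0$. On $\Omega$ we have $|\widetilde\mu-\mu|\ge\max\{a,|\mu|\}/2$, and hence $|\widetilde\mu-\mathbf E\widetilde\mu|\ge\max\{a,|\mu|\}/4$. Chebyshev's inequality gives
$$\mathbf P(\Omega)\le CAB/\max\{a,|\mu|\}^2.$$
Checking the two cases in the definition of $T_p$, we find
$$\big|\mathbf E[T_p\mid\widetilde\mu]-|\mu|\big|\le CB+2|\mu|1_\Omega$$
and
$$\big|T_p-|\mu|\big|\le|Q|+a+|\widehat\mu-\mu|+2|\mu|1_\Omega.$$
Together with (4.11), these bounds imply
$$\big|\mathbf ET_p-|h'(x_p)|\big|\le CB,\qquad\mathbf{Var}\,T_p\le A^2e^{Cq}.$$

Put $\widehat V=\eta\sum_{p=1}^mT_p$. The Riemann sum $\eta\sum_p|h'(x_p)|$ is within $C\eta^\gamma\le CB$ of $V(h)$. Also, $T_p$ and $T_{p'}$ are independent when $|p-p'|>8N_0$. Thus, by (4.1),
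$$|\mathbf E\widehat V-V(h)|\le CB,\qquad\mathbf{Var}\,\widehat V\le CbA^2e^{Cq}\le\tau:=n^{-1}B^{-2/\gamma}e^{Cq}.\tag{4.13}$$
Equation (4.1) also shows that $\tau\le e^{Cq}$, with a larger constant.

**Step 5: the ratio.** Write $V=V(h)$ and $\Delta=\Delta(h)$. We allocate the replicates as follows.

* Twelve give independent estimators $\widehat V_1,\dots,\widehat V_4$, each satisfying (4.13).
* One gives $\widehat\Delta$, the mean of its last $\lceil mB\rceil$ terms minus the mean of its first $\lceil mB\rceil$ terms. Its bias is at most $CB$, and its variance is at most $C/(nB)\le C\tau$.
* Five give grouped estimators $\widetilde V$ with $M=\lfloor n^{1/(2\gamma+3)}\rfloor$ groups. We denote their median, clipped to $[v,L]$, by $\check V$.

The proof of Proposition 2.1 applies to a replicate, since (4.6) adds an error of at most $CM\eta^{1+\gamma}\le Cr_n$. Each of the five estimators therefore has mean squared error at most $Cr_n^2$ and variance at most $CM^2/n\le C\tau$. The clipped median is 1-Lipschitz in the maximum norm, so $\mathbf{Var}\,\check V\le C\tau$.

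If $|\check V-V|>t$, then at least three of the five estimators are more than $t$ away from $V$. This has probability at most $C(r_n/t)^6$. Since $2\gamma+3\le5$,
$$\mathbf E|\check V-V|^5\le Cr_n^5\le Cn^{-\gamma}\le CB.\tag{4.14}$$

Finally, define
$$\widehat{\mathrm I}=\frac12+\frac{\widehat\Delta}{2\check V}\sum_{s=0}^4\prod_{l=1}^s\Big(1-\frac{\widehat V_l}{\check V}\Big).$$
Independence and the formula for a geometric sum give
$$\mathbf E[\widehat{\mathrm I}\mid\check V]=\frac12+\frac\Delta{2V}\Big(1-\Big(1-\frac V{\check V}\Big)^5\Big)+O(B).$$
By (4.14), the bias of $\widehat{\mathrm I}$ is at most $CB$.

When expanded, $\widehat{\mathrm I}-1/2$ is a fixed linear combination of products of at most six independent factors: $\widehat\Delta$, a negative power of $\check V$, and distinct $\widehat V_l$. Each factor has bounded mean and variance at most $C\tau$. Hence
$$\mathbf{Var}\,\widehat{\mathrm I}\le C\tau(1+\tau)^5\le n^{-1}B^{-2/\gamma}e^{Cq}.$$
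This completes the proof of Theorem 4.1. ∎

## 5. Summary and concluding notes

Over the class $\mathcal H$ and on the equispaced design, the grouped estimator of Chen et al. (2018) has the least possible order of variance at every bias level from a small constant down to order $r_n$. This is so for both uncorrelated and independent errors. Below $r_n$ the two models differ. With uncorrelated errors, no smaller order of bias is attainable. With independent errors, every order down to $n^{-\gamma}$ is attainable, at the cost given by Theorem 4.1. That cost limits the gain in root mean squared error to a power of $\log n$, whether or not the errors are normal.

We have not matched the constants in the exponent of Theorem 4.1. The estimator of Section 4.3 is tuned with $\gamma,L,v$ and $\sigma$. It serves to show that the lower bound is sharp, and we make no claim about its performance at moderate sample sizes.
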